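# The Price of Feasibility for Frank-Wolfe Algorithms over Estimated Domains

Claude

*Autonomous unpublished manuscript*

### Abstract

We minimize a smooth convex function over an unknown convex body in $\mathbb R^d$ that is accessible only through linear minimization over estimators with a known Hausdorff error bound $\delta$. Frank-Wolfe iterates approximate the optimal value in this setting, but they need not be feasible. We determine what exact feasibility costs. We give a randomized projection-free algorithm that, with high probability, returns a point of the true domain after $N$ oracle calls. In its error bound, $\delta$ is inflated by a factor $\kappa=O(1+\sqrt{k/\log N})$, where $k$ is the Dvoretzky dimension of the domain. This requires an inscribed ball of radius at least of order $\kappa\delta$, which need not be known, and a budget $N$ at least polynomial in the aspect ratio and in $\log d$. In this regime the factor is optimal, up to an absolute constant, for every family of bodies that is closed under sections and then enlarged by one cut and one pyramid construction. The optimal factor has order $1+\sqrt{d/\log N}$ for general bodies, $1+\sqrt{\log m/\log N}$ for polytopes with $m$ facets, and $1+\sqrt{p/\log N}$ for linear matrix inequalities of size $p$. For fixed $\delta$, finding a single feasible point takes exponentially many calls in $d$ in the worst case, even for well-rounded domains.

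**Keywords.** Frank-Wolfe Algorithm · Data-Driven Optimization · Safe Optimization · Oracle Complexity · Dvoretzky Dimension

## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\ \text{ subject to } x\in D,\tag{P}$$

where $f$ is smooth and convex and $D\subseteq\mathbb R^d$ is a convex body. We write $\mathrm P^\star$ for the optimal value and $x^\star$ for a minimizer. The Frank-Wolfe algorithm [2, 3] accesses $D$ only through a linear minimization oracle (LMO).

Kaiser and Sutter [1] study the case in which $D$ is learned from data, so that the $n$-th call is answered by an estimator $D_n$. For a known objective, their recursion reads

$$s_{n+1}\in\operatorname*{arg\,min}_{s\in D_{n+1}}\langle\nabla f(y_n),s\rangle,\qquad y_{n+1}=y_n+\frac{2}{n+2}(s_{n+1}-y_n).\tag{1.1}$$

They prove that a Hausdorff error of order $n^{-\alpha}$, with $\alpha\in(0,1]$, gives $|f(y_n)-\mathrm P^\star|=O(n^{-\alpha})$.

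One basic property of the classical method is lost: the iterates need not lie in $D$. The natural remedy is to replace an estimator with error $\delta$ by its erosion $\{x:\mathbb B(x,\delta)\subseteq D_n\}$, which is a subset of $D$. This is proposed in [1, Section 4.3] and analyzed there for strongly convex estimators.

To see what erosion can achieve, suppose that $\mathbb B(z,r)\subseteq D$ and $2\delta\le r$. Moving $x^\star$ a fraction $2\delta/r$ of the way to $z$ gives a point of the erosion. Hence a minimizer $x$ of $f$ over the erosion satisfies

$$x\in D\qquad\text{and}\qquad f(x)-\mathrm P^\star\le\kappa\,\frac{\delta}{r}\,\big(f(z)-\mathrm P^\star\big)\tag{1.2}$$

with $\kappa=2$. However, an LMO for $D_n$ does not provide an LMO for its erosion.

**Our Setting.** We ask for the smallest factor $\kappa$ in (1.2) that can be attained with $N$ calls to the estimators themselves, when no interior point is supplied. We call it the *price of feasibility*.

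A simple example shows the difficulty. Let the estimator be the unit ball cut by the halfspace $\langle v,x\rangle\le\delta/2$, where $v$ is a random unit vector, and let $D$ be its translate by $-\delta v$. A given call notices the cut with probability at most $e^{-d\delta^2/8}$. An algorithm that never notices it sees a perfect ball, and a point chosen independently of $v$ is infeasible with probability at least $1/2$.

Our algorithm looks for such cuts by perturbation. If $x$ is close to the boundary, then a Gaussian perturbation of $x$ leaves $D$ with noticeable probability, whatever the direction of the nearest supporting hyperplane. A short Frank-Wolfe run detects this and produces a direction in which to move $x$. The size of perturbation that a deep point can tolerate is governed by a Gaussian width $w$, whose square is the Dvoretzky dimension.

**Contributions.**

- For every domain with a sufficiently large inscribed ball, we attain (1.2) with $\kappa$ arbitrarily close to $2+w/\sqrt{2\log N}$, up to a margin term and the usual $O(1/N)$ term. The budget must exceed a polynomial in the aspect ratio, the inverse failure probability and logarithmic factors (Theorem 1 and Corollary 1).
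- An anytime version uses at most one call per estimator. With high probability it reports only feasible points, and after a burn-in it retains the rate of [1] on every convex body (Theorem 2).
- For budgets of this size, the order $1+w/\sqrt{\log N}$ is optimal among all randomized algorithms. This holds for every section-closed family enlarged by one cut and one pyramid construction (Theorem 3).
- For general bodies we find the asymptotically sharp constant and an exponential lower bound at fixed $\delta$. For bounded aspect ratio and small $\delta$, polylogarithmically many randomized calls suffice, while deterministic algorithms need $d-1$ calls (Theorem 4).

**Related Work.** Usmanova, Krause and Kamgarpour [4] obtain feasible Frank-Wolfe iterates over an unknown polytope. They use noisy measurements of its inequalities and a feasible starting point. Recent lower bounds for online learning [5, 6] also demand feasibility on every domain consistent with the oracle. There the oracle is exact, so feasible points are available from the start.

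The closest geometric result is due to Brieden et al. [7], who build on Bárány and Füredi [8]. They show that the diameter and the inradius of an oracle-given body can be approximated in polynomial time within $O(\sqrt{d/\log d})$, and that randomization does not improve this order. Hiding a feature in a small spherical cap is an idea from that line of work, and our order for general bodies is the one it suggests. Our contribution is the treatment of optimization over estimated domains and the matching bounds in terms of the Dvoretzky dimension.

Our algorithm combines classical ingredients. The inner loop is Gilbert's method [9], whose linear convergence for interior targets is known [10]. Garber and Kretzu [11] also use it to produce separating directions. The outer loop is Polyak's switching subgradient method [12], with randomly sampled constraints as in [13]. Mixing with a strictly feasible point is standard. The lower bound uses Milman's form of Dvoretzky's theorem [14, 15].

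**Structure.** Section 2 gives the model and the algorithm. Section 3 proves the upper bounds, and Section 4 proves their optimality. Section 5 treats concrete families of domains. Two geometric proofs are deferred to the appendix.

**Notation.** A convex body is a compact convex set with nonempty interior. We write $\mathbb B(z,r)$ for a closed Euclidean ball, $\mathbb B=\mathbb B(0,1)$, $d_H$ for the Hausdorff distance, and $h_D(u)=\max_{x\in D}\langle u,x\rangle$. The vector $\mathbf g$ is standard Gaussian. The letter $c$ denotes positive absolute constants that may change between occurrences.

## 2. Stochastic Formulation and Algorithm

### 2.1. Estimators, Depth and Width

> **Assumption 1.** A ball $E=\mathbb B(0,\Delta/2)$ containing $D$ is known. The objective $f$ is known, convex and continuously differentiable on $E$. We set $L=\max_E\|\nabla f\|$ and assume that, for some $C\geq0$ and all $x,s\in E$ and $\lambda\in[0,1]$,
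> $$f(x+\lambda(s-x))\le f(x)+\lambda\langle\nabla f(x),s-x\rangle+\tfrac C2\lambda^2 .$$

> **Assumption 2.** The estimators $\mathbf D_n$ are random nonempty compact convex sets, independent of the internal randomness of the algorithm. For known numbers $\Delta\geq\delta_1\geq\delta_2\geq\dots>0$ and some $\beta_1\in[0,1]$,
> $$\mathbb P\big[\mathbf D_n\subseteq E\text{ and }d_H(\mathbf D_n,D)\le\delta_n\text{ for all }n\big]\geq1-\beta_1 .$$

These correspond to Assumptions 2 and 4 of [1] with a known objective. Assumption 1 holds throughout, while Assumption 2 is needed only for Theorem 2.

A *call* with direction $u$ returns a maximizer of $\langle u,\cdot\rangle$ over the current estimator, that is, the LMO answer for $-u$. A call has *accuracy* $\delta>0$ if this estimator lies in $E$ and within Hausdorff distance $\delta$ of $D$. The estimator may change after every call, and ties may be broken arbitrarily.

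> **Definition 1 (Depth).** The depth of $x\in\mathbb R^d$ is $\operatorname{dep}(x)=\min_{\|v\|=1}\big(h_D(v)-\langle v,x\rangle\big)$.

The depth is concave and $1$-Lipschitz. For $r\geq0$, we have $\operatorname{dep}(x)\geq r$ if and only if $\mathbb B(x,r)\subseteq D$. The Hausdorff distance is the uniform distance between support functions on the unit sphere. Therefore the answer $s$ to a call of accuracy $\delta$ with direction $u$ satisfies

$$\operatorname{dep}(s)\geq-\delta\qquad\text{and}\qquad h_D(u)\le\langle u,s\rangle+\delta\|u\|.\tag{2.1}$$

> **Definition 2 (Width).** Let $U$ be a convex body and $\mathbb B(z,r)\subseteq U$ with $r>0$. With the gauge $\|y\|_{U-z}=\inf\{t>0:z+y/t\in U\}$, set
> $$w(U,z,r)=r\,\mathbb E\|\mathbf g\|_{U-z}.$$
> The width $w(\mathscr C)$ of a family of bodies is the supremum of this quantity over all members and all inscribed balls. We call a squared width a *Dvoretzky dimension*.

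The function $r\|\cdot\|_{U-z}$ is sublinear and bounded by the Euclidean norm. Hence it is $1$-Lipschitz, and $w(U,z,r)\le\sqrt d$.

### 2.2. Algorithm Definition and Interpretation

The parameters are the accuracy $\delta$, a lowest level $a_0\in[\delta,\Delta]$, a margin $\gamma\in(0,\Delta]$, and numbers $\tau\geq1$, $\varepsilon\in(0,1]$, $\beta\in(0,1/2]$ and $T\in\mathbb N$. The *levels* are the numbers $a=(1+\varepsilon)^ja_0\le\Delta$ with $j\in\mathbb N_0$. Let $S$ be their number, and set

$$K=\Big\lceil\frac{\Delta^2}{\gamma^2}\Big\rceil,\qquad M=\Big\lceil140\,\tau e^{\tau^2/2}\log\frac{2SK}{\beta}\Big\rceil,\qquad J=1+\Big\lfloor2K\log\frac{\Delta\tau^2}{a_0}\Big\rfloor,\qquad\bar\tau=\sqrt{2\log\frac{2KM}{\beta}}.$$

> **Algorithm 1 (Probe).** *Input:* a target $q$, a tolerance $\zeta$ and a starting point $y$.
>
> 1. If $\|q-y\|\le\zeta$, return *pass*.
> 2. Set $u=(q-y)/\|q-y\|$, and let $s$ be the answer to a call with direction $u$.
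> 3. If $\langle u,s-q\rangle<\gamma$, return the *cut* $u$.
> 4. Replace $y$ by the point of the segment $[y,s]$ nearest to $q$, and go to step 1.

> **Algorithm 2 (Safe Frank-Wolfe Algorithm).**
>
> 1. Run $T$ steps of (1.1) from $y_0=0$, and set $Y=y_T$.
> 2. For each level $a$, set $x=0$ and perform $K$ rounds of the following steps.
>    - Draw fresh independent Gaussian vectors $\mathbf g_1,\dots,\mathbf g_M$. Probe each target $x+(a/\tau)\mathbf g_i$ with tolerance $a/\tau^2$ and starting point $Y$.
>    - If some probe returns a cut, let $u$ be the first such cut.
>    - Otherwise *accept* $x$ and record the *candidate* $(1-\delta/a)Y+(\delta/a)x$. Set $u=\nabla f(x)/\|\nabla f(x)\|$, or $u=0$ if the gradient vanishes.
>    - Replace $x$ by the point of $E$ nearest to $x-\gamma u$.
> 3. Return the candidate $\mathbf X$ with the smallest objective value, if there is one.

The point $Y$ is nearly optimal but may lie slightly outside $D$. A point accepted at level $a$ will have depth at least $a-\delta$, and the weight $\delta/a$ is just enough to pull $Y$ inside. The only projection is onto the ball $E$, which is a rescaling. The algorithm needs to store only a constant number of vectors.

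## 3. Theoretical Analysis and Convergence Results

### 3.1. Probabilistic Tools

If $F$ is $1$-Lipschitz and $t\geq0$, then [16, Theorem 5.6] gives

$$\mathbb P[F(\mathbf g)>\mathbb EF(\mathbf g)+t]\le e^{-t^2/2}.\tag{3.1}$$

If $\mathbf v$ is uniform on the unit sphere of $\mathbb R^k$, $y\in\mathbb R^k$ and $\eta\geq0$, then [17, Lemma 2.2] gives

$$\mathbb P[\langle\mathbf v,y\rangle>\eta\|y\|]\le e^{-k\eta^2/2}.\tag{3.2}$$

Finally, let $\|v\|=1$ and $\tau\geq1$. Integrating the normal density over $[\tau+1/\tau,\tau+2/\tau]$ yields

$$\mathbb P[\langle v,\mathbf g\rangle\geq\tau+1/\tau]\geq\frac{e^{-\tau^2/2-4}}{\sqrt{2\pi}\,\tau}\geq\frac{e^{-\tau^2/2}}{140\,\tau}.\tag{3.3}$$

### 3.2. Preliminaries and Intermediate Results

In this subsection all calls have accuracy $\delta$. The first lemma is the usual Frank-Wolfe estimate [1, 3], applied to a comparison point that lies in every estimator.

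> **Lemma 1.** We have $\operatorname{dep}(Y)\geq-\delta$. If $\mathbb B(z,r)\subseteq D$ and $r\geq\delta$, then
> $$f(Y)-\mathrm P^\star\le\frac\delta r\big(f(z)-\mathrm P^\star\big)+\frac{2C}{T+2}.$$

*Proof.* The first step of (1.1) has step size one, so $Y$ is a convex combination of answers. The first claim follows from (2.1) and concavity.

The point $\bar x=x^\star+(\delta/r)(z-x^\star)$ has depth at least $\delta$. By (2.1), every call satisfies $\langle u,\bar x\rangle\le\langle u,s\rangle$. Put $e_n=f(y_n)-f(\bar x)$ and $\lambda_n=2/(n+2)$. Assumption 1 and convexity give $e_{n+1}\le(1-\lambda_n)e_n+C\lambda_n^2/2$. Thus $e_1\le2C/3$, and $e_n\le2C/(n+2)$ implies

$$e_{n+1}\le\frac{2C(n+1)}{(n+2)^2}\le\frac{2C}{n+3}.$$

It remains to note that $f(\bar x)-\mathrm P^\star\le(\delta/r)(f(z)-\mathrm P^\star)$. ∎

> **Lemma 2.** Each probe in Algorithm 2 uses at most $J$ calls. If it passes, then $\operatorname{dep}(q)\geq-\delta-\zeta$. If it returns the cut $u$, then $h_D(u)<\langle u,q\rangle+\gamma+\delta$.

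*Proof.* Every point $y$ is a convex combination of answers. Hence $y\in E$ and $\operatorname{dep}(y)\geq-\delta$. The claim for a pass follows because the depth is $1$-Lipschitz, and the claim for a cut follows from (2.1).

Consider a call that does not return a cut, and write $\rho=\|q-y\|$. Then

$$\rho+\gamma\le\langle u,s-y\rangle\le\|s-y\|\le\Delta .$$

In particular, $\rho\le\Delta$ and $\lambda=\rho\langle u,s-y\rangle/\|s-y\|^2\in[0,1]$. Moreover,

$$\|y+\lambda(s-y)-q\|^2=\rho^2\Big(1-\frac{\langle u,s-y\rangle^2}{\|s-y\|^2}\Big)\le\rho^2\Big(1-\frac1K\Big).$$

After $J$ such calls, the distance to $q$ is at most $\Delta e^{-J/(2K)}\le a_0/\tau^2\le\zeta$. ∎

> **Lemma 3.** With probability at least $1-\beta/2$, every point accepted at any level $a$ has depth at least $a-\delta$.

*Proof.* Condition on everything that precedes a given round, and suppose that $\operatorname{dep}(x)<a-\delta$. Choose a unit vector $v$ with $h_D(v)-\langle v,x\rangle<a-\delta$. If $\langle v,\mathbf g_i\rangle\geq\tau+1/\tau$, then

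$$\operatorname{dep}\big(x+(a/\tau)\mathbf g_i\big)<a-\delta-\frac a\tau\Big(\tau+\frac1\tau\Big)=-\delta-\frac a{\tau^2}.$$

By Lemma 2, this probe does not pass. By (3.3) and the choice of $M$, the probability that no such index $i$ exists is at most $\beta/(2SK)$. A union bound over the $SK$ rounds completes the proof. ∎

> **Lemma 4.** Let $\mathbb B(z,r)\subseteq D$ and $w=w(D,z,r)$. Let $a$ be a level with
> $$\frac a\tau(w+\bar\tau)\le r-2\gamma-\delta.$$
> With probability at least $1-\beta/2$, some point $x$ with $f(x)\le f(z)+L\gamma$ is accepted at this level.

*Proof.* By (3.1), with probability at least $1-\beta/2$, all $KM$ Gaussian vectors of this level satisfy $r\|\mathbf g_i\|_{D-z}\le w+\bar\tau$. We work on this event and write $\sigma=a/\tau$.

For every unit vector $u$, the gauge of $\sigma\mathbf g_i+(2\gamma+\delta)u$ is at most one, so $z+\sigma\mathbf g_i+(2\gamma+\delta)u\in D$. If the probe of $x+\sigma\mathbf g_i$ returns the cut $u$, then Lemma 2 gives

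$$\langle u,z+\sigma\mathbf g_i\rangle+2\gamma+\delta\le h_D(u)<\langle u,x+\sigma\mathbf g_i\rangle+\gamma+\delta.$$

Hence $\langle u,x-z\rangle>\gamma$. If instead $x$ is accepted and $f(x)>f(z)+L\gamma$, then convexity gives the same inequality for the normalized gradient $u$.

In both cases $\|x-\gamma u-z\|^2<\|x-z\|^2-\gamma^2$, and projecting onto $E$ does not increase the distance to $z$. The initial squared distance is $\|z\|^2<K\gamma^2$. Therefore some round falls into neither case. ∎

### 3.3. Results on Convergence of Algorithm 2

> **Theorem 1 (Feasibility and Error Bound).** Suppose that all calls have accuracy $\delta$. Algorithm 2 uses at most $T+SKMJ$ calls, and the following statements hold.
>
> (i) With probability at least $1-\beta/2$, all candidates lie in $D$.
>
> (ii) Let $\mathbb B(z,r)\subseteq D$, $w=w(D,z,r)$ and $\kappa=1+(1+\varepsilon)(w+\bar\tau)/\tau$. If $r\geq\kappa a_0+2\gamma$, then with probability at least $1-\beta/2$ a point $\mathbf X$ is returned and
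> $$f(\mathbf X)-\mathrm P^\star\le\frac{\kappa\,\delta}{r-2\gamma}\big(f(z)-\mathrm P^\star+L\gamma\big)+\frac{2C}{T+2}.\tag{3.4}$$

*Proof.* The number of calls follows from Lemma 2. On the event of Lemma 3, every candidate has depth at least

$$-(1-\delta/a)\,\delta+(\delta/a)(a-\delta)=0.$$

This proves (i).

For (ii), put $r'=r-2\gamma$ and $b=(r'-\delta)\tau/(w+\bar\tau)$. Since $r'-\delta\geq(\kappa-1)a_0$, we have $b\geq a_0$. Since $\bar\tau\geq\tau$, we have $b\le\Delta$. Hence there is a level $a$ with $b/(1+\varepsilon)<a\le b$. Lemma 4 applies to this level, and $t=\delta/a$ satisfies $t(r'-\delta)\le(\kappa-1)\delta$.

Write $\Gamma=f(z)-\mathrm P^\star+L\gamma$. By Lemmas 1 and 4 and convexity, with probability at least $1-\beta/2$ some candidate has error at most

$$(1-t)\frac{\delta}{r'}\Gamma+t\Gamma+\frac{2C}{T+2}=\frac{\delta+t(r'-\delta)}{r'}\,\Gamma+\frac{2C}{T+2}\le\frac{\kappa\delta}{r'}\Gamma+\frac{2C}{T+2}.\qquad∎$$

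A larger $\tau$ lowers $\kappa$ at the cost of a factor $e^{\tau^2/2}$ in the number of calls. We now choose $\tau$ from the budget.

> **Corollary 1.** There is an absolute constant $c_0\geq1$ with the following property. Let $\varepsilon\le1/2$, and let $N\in\mathbb N$ satisfy
> $$N\geq(\Theta/\varepsilon)^{c_0/\varepsilon},\qquad\text{where }\ \Theta=\frac{\Delta}{\gamma\beta}\log\frac{4\Delta}{a_0}.\tag{3.5}$$
> With $\tau=\sqrt{2(1-\varepsilon)\log N}$ and $T=\lfloor N/2\rfloor$, Algorithm 2 uses at most $N$ calls. Theorem 1 then holds with last term $4C/N$ and with $\kappa$ replaced by
> $$\kappa_N=(1+3\varepsilon)\Big(2+\frac{w}{\sqrt{2\log N}}\Big).$$

*Proof.* We have $\Theta\geq2$, $K\le2\Theta^2$, $S\le3\Theta/\varepsilon$ and $e^{\tau^2/2}=N^{1-\varepsilon}$. The definitions of $M$ and $J$ give

$$2SKMJ/\beta\le N^{1-\varepsilon}(\Theta\varepsilon^{-1}\log N)^{c}.$$

With the same $c$, we have $\log N\le(2c/\varepsilon)N^{\varepsilon/(2c)}$. The right-hand side is therefore at most $N$ once $N^{\varepsilon/2}\geq(2c\Theta/\varepsilon^2)^c$. This follows from (3.5) when $c_0$ is large enough.

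Thus $SKMJ\le N/2$ and $\bar\tau\le\sqrt{2\log N}$. Since $(1+\varepsilon)/\sqrt{1-\varepsilon}\le1+3\varepsilon$, we obtain $\kappa\le\kappa_N$. ∎

**An Anytime Version.** Fix $\beta\in(0,1/2]$. For $j\in\mathbb N_0$ and $N=2^j$, block $j$ consists of the estimators $\mathbf D_N,\dots,\mathbf D_{2N-1}$, each of which is called at most once. On this block we run the algorithm of Corollary 1 with failure parameter $\beta/((j+1)(j+2))$ and

$$\delta=\delta_N,\qquad\varepsilon=\tfrac12,\qquad\gamma=\Delta N^{-1/(4c_0)},\qquad a_0=\max\Big\{\delta,\frac{\gamma}{8\sqrt d}\Big\}.$$

A block is skipped if (3.5) fails. At time $n$ we report the best output $\mathbf X_n$ of the completed blocks, if there is one.

> **Theorem 2 (Convergence Rate with Feasible Iterates).** Let Assumption 2 hold. Fix $\mathbb B(z,r)\subseteq D$, and put $w=w(D,z,r)$ and $\bar\kappa_n=10(1+w/\sqrt{\log n})$. With probability at least $1-\beta-\beta_1$, all reported points lie in $D$ and the following holds. For every $n$ with
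> $$n\geq\Big(\frac{\Delta\log(4d)}{\beta r}\Big)^c\qquad\text{and}\qquad\bar\kappa_n\,\delta_{\lceil n/4\rceil}\le r,$$
> a point is reported, and
> $$0\le f(\mathbf X_n)-\mathrm P^\star\le\bar\kappa_n\frac{\delta_{\lceil n/4\rceil}}{r}\big(f(z)-\mathrm P^\star+Lr\big)+\frac{16C}{n}.$$

*Proof.* Condition on data in the event of Assumption 2. All calls in block $j$ then have accuracy $\delta_{2^j}$, and the failure parameters sum to $\beta$. Feasibility follows from Theorem 1(i).

The last block completed by time $n$ has $N>n/4$, and

$$\Theta\le N^{1/(4c_0)}(j+2)^2\beta^{-1}\log(32dN).$$

For large enough $c$, the lower bound on $n$ therefore implies (3.5), $\gamma\le r/4$ and $n\geq16$. We also have $\kappa_N\le\min\{8\sqrt d,\bar\kappa_n/2\}$. Consequently,

$$\kappa_Na_0+2\gamma\le\max\{r/2,\gamma\}+r/2\le r.$$

The bound now follows from Corollary 1 and $r-2\gamma\geq r/2$. ∎

In particular, if $\delta_n=O(n^{-\alpha})$ with $\alpha\in(0,1]$, then feasible iterates attain the rate $O(n^{-\alpha})$ on every convex body. The algorithm is not told $z$, $r$ or $w$.

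### 3.4. Comments on the Assumptions

The large powers in (3.5) come from optimizing the leading constant. With $\tau=\varepsilon=1$ and $\gamma=r/4$, Theorem 1 needs only $(\Delta/r)^4$ calls beyond the recursion (1.1), up to logarithmic factors. We do not claim that this exponent is optimal.

If only an estimate $\hat f$ satisfying Assumption 1 is available, Algorithm 2 can be run with $\hat f$. Feasibility is unaffected. Since $\kappa\delta\le r-2\gamma$, the bound (3.4) then holds for $f$ with the additional term $4\max_E|\hat f-f|$.

## 4. Optimality

We define the price using linear objectives. This removes the curvature term and isolates the cost of feasibility.

> **Definition 3 (Price of Feasibility).** Let $\mathscr C$ be a family of convex bodies, $A\geq2$ and $N\in\mathbb N$. The *price* $\kappa^\star(\mathscr C,A,N)$ is the infimum of all $\kappa>0$ for which some randomized algorithm with at most $N$ calls has the following property. Suppose that $f$ is linear, $D\in\mathscr C$, $\mathbb B(z,r)\subseteq D\subseteq E$, $\Delta\le Ar$, and all calls have accuracy $\delta\le r/\kappa$. Then, given $f$, $E$ and $\delta$, the algorithm returns a point satisfying (1.2) with probability at least $3/4$.

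> **Proposition 1.** Let $w(\mathscr C)\le w$, $\varepsilon\in(0,1/4]$ and $N\geq(A\varepsilon^{-1}\log(2+w))^{c/\varepsilon}$. Then
> $$\kappa^\star(\mathscr C,A,N)\le\frac{(1+\varepsilon)(1+3\varepsilon)}{1-2\varepsilon}\Big(2+\frac w{\sqrt{2\log N}}\Big).$$

*Proof.* Let $\kappa$ be the right-hand side. Apply Corollary 1 with $\beta=1/4$, $\gamma=\varepsilon\Delta/A$ and $a_0=\max\{\delta,\gamma/\kappa_N\}$, where $\kappa_N$ is computed from the bound $w$. Then $\Theta\le(4A/\varepsilon)\log(7A(2+w)/\varepsilon)$, so (3.5) holds for large enough $c$.

On the instances of Definition 3, we have $\gamma\le\varepsilon r$ and $\kappa_N\delta\le(1-2\varepsilon)r$. Hence $\kappa_Na_0+2\gamma\le r$. A linear objective has $C=0$ and $Lr\le f(z)-\mathrm P^\star$. Therefore (3.4) implies the inequality in (1.2). ∎

### 4.1. Hiding a Supporting Hyperplane

For $U\subseteq\mathbb R^k$ and $\ell>0$, define the pyramid

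$$\operatorname{pyr}_\ell(U)=\{\lambda(\ell,y):\lambda\in[0,1],\ y\in U\}\subseteq\mathbb R\times\mathbb R^k.$$

Let $Q\subseteq\mathbb R^k$ be a convex body containing the origin. Fix a measurable maximizer $s(u)$ of $\langle u,\cdot\rangle$ over $Q$, with $s(0)=0$. Let $\theta\geq0$, and suppose that for every unit vector $v$ we are given a convex body $Q_v$ with

$$\mathbb B(-v,1)\subseteq Q_v\subseteq\{y:\langle v,y\rangle\le\theta\}.$$

We say that $u$ *misses* $v$ if $s(u)$ lies in $Q_v$ and maximizes $\langle u,\cdot\rangle$ over $Q_v$. The instance $I_v$ consists of

$$f(t,y)=t,\qquad D_n=\operatorname{pyr}_\ell(Q_v)\ \text{ for all }n,\qquad D=\operatorname{pyr}_\ell(Q_v)-(0,\delta v),$$

together with an enclosing ball $E$ that does not depend on $v$. All calls have accuracy $\delta$, and $\mathrm P^\star=0$.

> **Lemma 5.** (i) The domain of $I_v$ contains a ball $\mathbb B(z,r)$ with $r=\ell/(\ell+3)$ and $f(z)<\ell$.
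>
> (ii) Suppose that every $u$ misses a uniformly random unit vector with probability at least $1-1/(6N)$. For every randomized algorithm with at most $N$ calls, there are a unit vector $v$ and a tie-breaking rule such that, with probability at least $1/3$, the algorithm fails to return a point $x\in D$ with $\theta f(x)<\ell\delta$.

*Proof.* (i) The pyramid contains every $(t,y)$ with $t\le\ell$ and $\|y+(t/\ell)v\|\le t/\ell$. Consider a point within distance $r$ of $(1-r/\ell)(\ell,-v)$. It satisfies $\ell-2r\le t\le\ell$ and

$$\|y+(t/\ell)v\|\le r+r/\ell=1-2r/\ell\le t/\ell.$$

Translating this ball by $-(0,\delta v)$ proves the claim.

(ii) Define a reference oracle for $\operatorname{pyr}_\ell(Q)$. It answers the direction $(u_0,u)$ with $(\ell,s(u))$ if $u_0\ell+\langle u,s(u)\rangle>0$, and with $0$ otherwise. If $u$ misses $v$, this answer is also valid for $I_v$, and we let the oracle of $I_v$ return it.

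Draw $v$ uniformly. The queries and the output $(t,y)$ of a run against the reference oracle are independent of $v$. With probability at least $5/6$, all these queries miss $v$, and the run on $I_v$ is then identical. With probability at least $1/2$, the reference run returns no point or a point with $\langle v,y\rangle\geq0$. Both events occur with probability at least $1/3$. By Fubini's theorem, this remains true for some fixed $v$.

Finally, every $(t,y)\in D$ satisfies

$$\langle v,y\rangle+\delta\le\theta t/\ell.\tag{4.1}$$

Thus a feasible output with $\langle v,y\rangle\geq0$ has $\theta t\geq\ell\delta$. ∎

Lemma 5 has two consequences. First, $f\le\ell$ on $D$. If $\delta>\theta$, the algorithm therefore fails to return any feasible point with probability at least $1/3$.

Second, (1.2) with $\kappa\le r/\theta$ implies $\theta f(x)\le\delta f(z)<\ell\delta$. Suppose that, for $\delta\le1$, the instances belong to $\mathscr C$ and satisfy $\Delta\le Ar$. Taking $\delta=\min\{1,r/\kappa\}$ then gives

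$$\kappa^\star(\mathscr C,A,N)\geq\frac{\ell}{(\ell+3)\,\theta}.\tag{4.2}$$

### 4.2. The Price of a Family of Domains

> **Definition 4 (Sections and Enlargement).** A *section* of a convex body $U$ is a set $\{y\in\mathbb R^k:z+Gy\in U\}$, where $z\in\operatorname{int}(U)$ and $G$ is linear and injective. The *enlargement* $\mathscr C^+$ of a family $\mathscr C$ consists of $\mathscr C$ and all translates of convex bodies $\operatorname{pyr}_\ell(U\cap H)$, where $U\in\mathscr C$, $\ell>0$ and $H$ is a closed halfspace.

The next lemma is Milman's form of Dvoretzky's theorem [14]. The appendix gives the short proof, since we need it without symmetry.

> **Lemma 6.** Let $w=w(U,z,r)$. Then $U$ has a section $Q\subseteq\mathbb R^k$ with $k\geq\max\{1,w^2/1000\}$ and $2\mathbb B\subseteq Q\subseteq4\mathbb B$.

> **Theorem 3 (Characterization of the Price).** Let $\mathscr C$ be a nonempty family of convex bodies that is closed under sections, and suppose that $w=w(\mathscr C)<\infty$. If $A\geq24$ and $N\geq(A\log(2+w))^c$, then
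> $$\frac1c\Big(1+\frac{w}{\sqrt{\log N}}\Big)\le\kappa^\star(\mathscr C^+,A,N)\le c\Big(1+\frac{w}{\sqrt{\log N}}\Big).$$

*Proof.* We first show that $w(\mathscr C^+)\le w+2$. Suppose that $\mathbb B(z,r)\subseteq U\cap H$, and let $v$ be a unit normal of $H$. Then

$$r\|y\|_{(U\cap H)-z}\le r\|y\|_{U-z}+|\langle v,y\rangle|.$$

So a cut adds at most one to the width. For a ball inside a pyramid, split $\mathbf g$ into its first coordinate and the remaining ones. The first part contributes at most one. The second part is measured by the gauge of the slice through the center of the ball, which is a scaled copy of the base. So forming a pyramid also adds at most one. The upper bound now follows from Proposition 1 with $\varepsilon=1/4$.

For the lower bound, apply Lemma 6 to a member and a ball of width at least $w/2$. This gives $Q\in\mathscr C$ of dimension $k\geq w^2/4000$. Set

$$\eta=\min\big\{1,\sqrt{2\log(6N)/k}\big\},\qquad\theta=4\eta,\qquad Q_v=Q\cap\{y:\langle v,y\rangle\le\theta\}.$$

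Then $\mathbb B(-v,1)\subseteq Q_v$, and $u$ misses $v$ unless $\langle v,s(u)\rangle>4\eta$. Since $\|s(u)\|\le4$, the latter event is impossible for $\eta=1$. For $\eta<1$ it has probability at most $1/(6N)$ by (3.2).

Take $\ell=3$ and $E=\mathbb B(0,6)$. For $\delta\le1$, the domain of $I_v$ belongs to $\mathscr C^+$, the domain and the estimator lie in $E$, and $\Delta/r=24$. By (4.2), the price is at least $1/(8\eta)$, which has the claimed order. ∎

### 4.3. General Convex Bodies

> **Theorem 4.** Let $\mathscr K_d$ be the family of all convex bodies in $\mathbb R^d$, where $d\geq2$.
>
> (i) Suppose that $d,A\to\infty$, $\log N=o(d)$ and $\log A+\log\log d=o(\log N)$. Then
> $$\kappa^\star(\mathscr K_d,A,N)=(1+o(1))\sqrt{\frac{d}{2\log N}}.$$
>
> (ii) Let $E=\mathbb B(0,6)$ and $\delta\in(0,1]$. Consider the task of returning a point of $D$ from at most $N\in\mathbb N$ calls of accuracy $\delta$, for every $D\subseteq E$ that contains a ball of radius $1/2$.
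> - Success with probability $3/4$ requires $N\geq\frac1{12}e^{(d-1)\delta^2/8}$.
> - A deterministic algorithm requires $N\geq d-1$.
> - If $\delta\le1/(28\sqrt d)$, then $(\log(4d))^c$ calls suffice for success with probability $3/4$.

*Proof.* Let $k=d-1$ and $\eta\in[0,1]$. Set $Q=(1+\eta)\mathbb B$, $\theta=\eta(1+\eta)$ and

$$Q_v=\operatorname{conv}\Big(\big(Q\cap\{y:\langle v,y\rangle\le\theta\}\big)\cup\mathbb B(-v,1)\Big).$$

A unit vector $u$ with $|\langle u,v\rangle|\le\eta$ misses $v$. Indeed, $s(u)=(1+\eta)u$ lies in $Q_v$, and the maximum of $\langle u,\cdot\rangle$ over $\mathbb B(-v,1)$ is at most $1+\eta$. By (3.2), Lemma 5 applies with

$$\eta=\sqrt{2\log(12N)/(d-1)},$$

provided that this number is at most one. Since $Q_v\subseteq2\mathbb B$, we may take $E=\mathbb B(0,\ell+3)$ for $\delta\le1$.

(i) Here $\eta\to0$. Take $\ell=A/4$, so that eventually $\Delta/r=2(\ell+3)^2/\ell\le A$. Then (4.2) gives the lower bound. For the upper bound, apply Proposition 1 with $w=\sqrt d$ and a fixed $\varepsilon$, and then let $\varepsilon$ tend to zero.

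(ii) Take $\ell=3$. If $12N<e^{(d-1)\delta^2/8}$, then $\theta\le2\eta<\delta$. The first claim follows from Lemma 5.

For the second claim, take $\eta=0$ and run the algorithm against the reference oracle. If it makes at most $d-2$ calls, then some unit vector $v\in\mathbb R^{d-1}$ is orthogonal to the last $d-1$ coordinates of every query. Choose its sign so that the output has $\langle v,y\rangle\geq0$. The run on $I_v$ is identical, and the output violates (4.1).

The third claim is Proposition 1 with $\varepsilon=1/4$, $A=24$ and $w=\sqrt d$, which gives a price below $14\sqrt d$. ∎

For $\delta\le1/2$, the estimators in (ii) have nonempty erosions, and one LMO call to such an erosion would give a feasible point. Thus, for general convex estimators and fixed $\delta$, simulating a single call to the erosion requires exponentially many calls to the estimator.

### 4.4. Comments on the Oracle Model

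The lower bounds concern black-box access and the worst case within a family. They do not apply to algorithms that can read the constraints. They do, however, survive two changes of the model.

**Projections.** The lower bound of Theorem 3 also holds if projections onto the estimator are allowed. A projection onto $\operatorname{pyr}_3(Q)$ has the form $\lambda(3,y)$ with $y\in Q$. It is also the projection onto $\operatorname{pyr}_3(Q_v)$ unless $\langle v,y\rangle>\theta$. This event obeys the same probability bound as before.

**Sampled Estimators.** The fixed estimator can be replaced by one built from independent samples. In the construction of Theorem 3, put

$$D(\xi)=\operatorname{pyr}_3(Q)\cap\{(t,y):\langle v,y\rangle\le\theta t/3+\xi\}.$$

Let $\delta=1/(100N)$, $D=D(-\delta)$ and $\mathbf D_n=\bigcap_{i\le n}D(\xi_i)$, where the $\xi_i$ are independent and uniform on $[-\delta,1-\delta]$. Moving toward the center of a ball of radius $1/2$ in $D(0)$ shows that $d_H(D(\xi),D)\le3\Delta(\xi+\delta)$. Hence $\mathbb E\,d_H(\mathbf D_n,D)=O(1/n)$.

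With probability at least $0.99$, the samples $\xi_1,\dots,\xi_N$ are all nonnegative, and the proof of Lemma 5(ii) applies unchanged. With probability above $1/4$, the output is then infeasible or has error at least $3\delta/\theta$. This is at least a constant multiple of $N^{-1}(1+w/\sqrt{\log N})$.

## 5. Examples

### 5.1. Linear and Semidefinite Constraints

A *spectrahedron of size $p$* is a convex body of the form $\{x:Z_0+\sum_ix_iZ_i\succeq0\}$, with symmetric $p\times p$ matrices $Z_i$. The following standard estimates are proved in the appendix. For polytopes they go back to [15].

> **Lemma 7.** The families of bodies of dimension at most $d$, of polytopes with at most $m\geq2$ facets, and of spectrahedra of size at most $p\geq2$ have widths at most $\sqrt d$, $\sqrt{2\log m}$ and $5\sqrt p$, respectively. Each bound is attained up to an absolute constant.

All three families are closed under sections. The enlargement adds at most one dimension, two facets, or three diagonal entries. Proposition 1, together with Theorem 3 applied to a slightly smaller family, therefore gives the following prices. They hold up to absolute constants whenever $A\geq24$ and $N\geq(A\log(2+w))^c$, where $w$ is the width of the family.

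| Family of domains | Price of feasibility |
|---|---|
| Convex bodies of dimension at most $d$, for $d\geq2$ | $1+\sqrt{d/\log N}$ |
| Polytopes with at most $m$ facets, for $m\geq4$ | $1+\sqrt{\log m/\log N}$ |
| Spectrahedra of size at most $p$, for $p\geq5$ | $1+\sqrt{p/\log N}$ |

For polytopes, the price is thus bounded by an absolute constant once we also have $N\geq m$. Only the true domain must belong to the family. The estimators may be arbitrary compact convex sets.

### 5.2. A Smooth Boundary at the Optimum

Theorem 2 uses the width of a single ball, so it also adapts to local geometry. Suppose that $D$ contains a ball $\mathbb B(o,R)$ with $x^\star=o+Re$ for a unit vector $e$. Let $r\le R$ and $z=x^\star-re$.

For $y\neq0$, put $\lambda_1=|\langle e,y\rangle|/r$, $\lambda_2=\|y\|/\sqrt{rR}$ and $\lambda=\lambda_1+\lambda_2$. Then

$$\|z+y/\lambda-o\|^2\le(R-r)^2+2r(R-r)\frac{\lambda_1}{\lambda}+rR\frac{\lambda_2^2}{\lambda^2}\le(R-r)^2+r(2R-r)=R^2.$$

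Thus $\|y\|_{D-z}\le\lambda$, and $w(D,z,r)\le1+\sqrt{rd/R}$.

For $r=R/d$, we obtain $w\le2$ and $f(z)-\mathrm P^\star\le Lr$. Suppose that $n$ exceeds a polynomial in $d\Delta/(\beta R)$ and that $\delta_{\lceil n/4\rceil}\le R/(30d)$. On the event of Theorem 2, the reported point is feasible and

$$f(\mathbf X_n)-\mathrm P^\star\le60L\,\delta_{\lceil n/4\rceil}+\frac{16C}{n}.$$

After this burn-in, the constants no longer depend on the dimension.

## A. Additional Proofs

### A.1. Proofs of Section 4

*Proof of Lemma 6.* If $w^2<500$, take a chord of $U$ through $z$ and parametrize it by $[-2,2]$. Otherwise, let $k=\lfloor w^2/500\rfloor$, let $G$ be a standard Gaussian matrix with $k$ columns, and set $F(y)=r\|Gy\|_{U-z}$.

For a fixed unit vector $y$, (3.1) gives $\mathbb P[|F(y)-w|>w/8]\le2e^{-w^2/128}$. The unit sphere of $\mathbb R^k$ has a $1/8$-net with at most $17^k$ points, and $2\cdot17^ke^{-w^2/128}<1$. Hence some $G$ satisfies $|F-w|\le w/8$ on the entire net.

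On the sphere, sublinearity gives $\max F\le\frac98w+\frac18\max F$. Therefore

$$\max F\le\tfrac97w\qquad\text{and}\qquad\min F\geq\tfrac78w-\tfrac18\cdot\tfrac97w=\tfrac57w.$$

In particular, $G$ is injective. The section $\{y:F(y)\le r\}$ lies between two centered balls whose radii have ratio $9/5$. Rescaling $G$ completes the proof. ∎

### A.2. Proofs of Section 5

*Proof of Lemma 7.* The bound $\sqrt d$ was noted after Definition 2, and the Euclidean ball attains its order. Below we use that the expected maximum of $m$ centered Gaussian variables of variance at most one is at most $\sqrt{2\log m}$.

Write a polytope as $U=\{x:\langle v_i,x-z\rangle\le b_i,\ i\le m\}$, with unit vectors $v_i$ and $b_i\geq r$. Then $r\|\mathbf g\|_{U-z}=\max_i(r/b_i)\langle v_i,\mathbf g\rangle$, which gives the upper bound. The cube of dimension $\lfloor m/2\rfloor$ attains its order.

For a spectrahedron, put $Z=Z_0+\sum_iz_iZ_i$. Since $Z\pm rZ_i\succeq0$, every $Z_i$ vanishes on the kernel of $Z$. After restricting to the range of $Z$ and applying a congruence, we may assume that $Z=I$. Then

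$$\|u\|_{U-z}\le\Big\|\sum_iu_iZ_i\Big\|_{\mathrm{op}}\le\frac{\|u\|}{r}.$$

For a unit vector $y$, the Gaussian variable $r\,y^\top(\sum_i\mathbf g_iZ_i)y$ therefore has variance at most one, where $\mathbf g_i$ now denotes the $i$-th coordinate of $\mathbf g$. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere. Such a net exists with at most $9^p$ points. Hence

$$w\le2\sqrt{2\log(2\cdot9^p)}\le5\sqrt p.$$

The unit ball of $\mathbb R^{p-1}$ is the spectrahedron defined by $\begin{pmatrix}1&x^\top\\x&I\end{pmatrix}\succeq0$, and it attains this order. ∎
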